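\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Proof of Equilibrium Existence\\ in 3-Approval Gibbard--Satterthwaite Games\\ with Minimal Manipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several voters can each manipulate an election, they play what is known as a Gibbard--Satterthwaite game. A theorem of Grandi, Hughes, Rossi and Slinko states that under 3-Approval such a game has a Nash equilibrium in pure strategies, provided that all available manipulations are minimal. We give a short, self-contained proof, which covers $k$-Approval for all $k\le 3$ and closes a gap in the original argument. We also show that the companion statement in their preprint, for 2-Approval with sound manipulations, is false, and we prove a corrected version.
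\end{abstract}

\section{Introduction}

By the theorem of \citet{Gib73} and \citet{Sat75}, every onto and non-dictatorial voting rule for three or more candidates sometimes rewards a voter for misreporting his preferences. The reward is computed on the premise that everybody else is sincere. If several voters have such an opportunity, their manipulations may interfere, and it is natural to ask whether some combination of their choices is stable. The following example shows the kind of interference that we shall have to control.

\begin{example}\label{ex:intro}
\normalfont
The three voters in Table~\ref{tab:intro} use 3-Approval, with the tie-breaking order $w>p>z>q>a>b$. Candidates $w$, $p$ and $q$ receive two points each, and $w$ is elected.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
voter 1 & voter 2 & voter 3\\
\midrule
$p\,w\,a \mid z\,b\,q$ & $q\,w\,p\mid a\,b\,z$ & $q\,z\,b\mid w\,p\,a$
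\end{tabular}
\caption{Rankings from best to worst. Approved candidates precede the bar.}\label{tab:intro}
\end{table}

Voter 1 can elect $p$ by approving $z$ in place of $w$. Voter 2 can elect $q$ by approving $a,b$ in place of $w,p$. If both do so, the winner is $z$. Voter 1 prefers $z$ to $q$, so he would join a manipulation by voter 2. Voter 2 prefers $p$ to $z$, so he would not join a manipulation by voter 1. The only equilibrium is the one in which voter 1 manipulates alone.
\end{example}

\citet{GHRS} study these games under $k$-Approval with a fixed tie-breaking order. Their main existence theorem says that for $k=3$ a pure Nash equilibrium exists if all available manipulations are \emph{minimal}, which means, roughly, that they alter the sincere vote no more than necessary. We prove this theorem under the same hypothesis and for any number of voters and candidates (Theorem~\ref{thm:main}).

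The difficult case is that of the example, where some manipulators support the runner-up $p$ and the others support the third-placed candidate $q$. We settle it by examining one profile, in which supporters of $p$ give exactly one extra point to every candidate to whom any of them can give one. If no supporter of $q$ can elect $q$ from there, this profile is an equilibrium. If one of them can, then his manipulation has withstood all the threats at once, so it is an equilibrium on its own.

\citet{GHRS} also state an existence theorem for 2-Approval under a weaker condition, called soundness. We give a counterexample (Theorem~\ref{thm:counter}) and show that the statement becomes true when ``sound'' is replaced by ``minimal'' in its hypothesis (Proposition~\ref{prop:two}).

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:model} contain the definitions. All proofs are in Section~\ref{sec:nash}. Section~\ref{sec:discussion} compares our argument with the original one, and Section~\ref{sec:conclusions} concludes.

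\section{Related Work}\label{sec:related}

The treatment of voting as a game goes back to \citet{Far69}, and an influential equilibrium model is due to \citet{MW93}. Games played by the manipulators alone were introduced by \citet{EGRS15}, who already considered the existence of Nash equilibria. \citet{EGRS17} describe the manipulations available under $k$-Approval and use this description to study weak dominance.

The closest work is \citet{GHRS}.\footnote{Our numbering and comments refer to the arXiv text. We have not compared it with the later journal version.} The 3-Approval theorem is their Theorem~11, the 2-Approval statement is their Theorem~9, and their Theorem~12 shows that minimality does not suffice for 4-Approval. Our proof assumes none of their results, but it keeps several of their ideas: the division of manipulators into promoters and demoters, the choice of the promoter with the strongest target, the observation that for $k=3$ demoters have at most two targets, and the use of one representative voter for each of several raised candidates. What is new is to take representatives for \emph{all} candidates raised by supporters of the runner-up, and to obtain both possible equilibria from a test at the resulting profile. Treating the tie-breaking order as a fractional part of the score is a standard device.

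\section{Preliminaries}\label{sec:prelim}

There are finitely many voters and a set $C$ of $m$ candidates. Voter $i$ has a strict ranking $\succ_i$ of $C$, and these rankings form the sincere profile $V$. Fix $k$ with $1\le k<m$. Under \emph{$k$-Approval} every vote gives one point to each of its first $k$ candidates. The highest score wins, and ties are resolved by a fixed order $>$ on $C$. The case $k=1$ is Plurality. Two votes with the same set of first $k$ candidates always have the same effect, so we identify them.

We say that a voter \emph{approves} the first $k$ candidates of his \emph{sincere} ranking. Thus, if he approves $c$, he approves everyone he prefers to $c$. An insincere vote \emph{lowers} some approved candidates by one point each and \emph{raises} equally many non-approved candidates by one point each. The changes made by different voters add up.

Choose numbers $\varepsilon_c\in[0,1)$ such that $\varepsilon_c>\varepsilon_d$ whenever $c>d$. The \emph{strength} of a candidate $c$ at a profile is her score plus $\varepsilon_c$. Distinct candidates never have equal strengths, and the strongest candidate wins. We write $\sigma(c)$ for the strength of $c$ at $V$, and $w$ for the winner at $V$. From now on, ``stronger'' and ``weaker'' refer to $\sigma$.

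\section{The Model}\label{sec:model}

We use the model of \citet{GHRS}.

\begin{definition}
Consider the candidates whom voter $i$ can elect when all other voters are sincere, and let $t_i$ be the one he likes best. If $t_i\succ_i w$, then $i$ is a \emph{GS-manipulator} with \emph{target} $t_i$, and any vote by which he elects $t_i$ is a \emph{GS-manipulation}. He is a \emph{demoter} if he approves $t_i$, and a \emph{promoter} otherwise.
\end{definition}

The manipulations of promoters and demoters are those called Type~1 and Type~2, respectively, by \citet{GHRS}.

In a \emph{GS-game} the players are the GS-manipulators. The action set of a player consists of his sincere vote and an arbitrary, possibly empty, set of his GS-manipulations. All other voters are sincere, and players compare action profiles by their winners. A \emph{Nash equilibrium}, always in pure strategies, is an action profile at which no player can obtain a winner he prefers by changing only his own action. A player with a single action can be treated as a sincere voter, so we assume that every player has a manipulation available.

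\begin{definition}
A promoter's GS-manipulation is \emph{minimal} if it raises only his target and lowers only his $k$th candidate. A demoter's GS-manipulation is \emph{minimal} if it lowers the least possible number $\ell$ of candidates and raises his $\ell$ best non-approved candidates.\footnote{One may also read this as the best $\ell$ among those who can be raised without overtaking the target. The proofs hold for either reading.}
\end{definition}

\begin{assumption}[Minimality]
Every GS-manipulation in every action set is minimal.
\end{assumption}

\section{Nash Equilibria}\label{sec:nash}

\subsection{Manipulation strategies for $k$-Approval}

We first record what a manipulation has to do.

\begin{lemma}\label{lem:types}
Consider any GS-manipulation of a voter with target $t$. Then $\sigma(t)+1>\sigma(w)$. Moreover:
\begin{itemize}
\item A promoter does not approve $w$, and he raises $t$.
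\item A demoter leaves the score of $t$ unchanged and lowers every candidate stronger than $t$. If his manipulation is minimal, he lowers nobody else.
\end{itemize}
\end{lemma}

\begin{proof}
A promoter prefers $t$ to $w$ and does not approve $t$, so he does not approve $w$ and cannot lower her. Hence he must raise $t$, and $\sigma(t)+1>\sigma(w)$.

A demoter cannot raise $t$, and $w$ loses at most one point. So $t$ can win only if she is not lowered, $\sigma(t)>\sigma(w)-1$, and all stronger candidates are lowered. If he also lowers a weaker candidate, he can return her point, taking it from the least preferred candidate he raised. This still elects $t$, so the manipulation was not minimal.
\end{proof}

Under the Minimality Assumption, therefore, a player's target determines whom he lowers and whom he raises, and he has exactly two actions. We identify an action profile with the set $T$ of players who manipulate. We write $\sigma_T$ for the strengths at $T$, and abbreviate $\sigma_{\{i\}}$ and $\sigma_{\{i,j\}}$ to $\sigma_i$ and $\sigma_{ij}$. Since $t_i\succ_i w$, the profile $\{i\}$ is an equilibrium as soon as no other player gains by joining~$i$.

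\subsection{$k$-Approval for $k\le 3$ under minimal manipulations}

\begin{theorem}\label{thm:main}
For $k\le 3$, every GS-game for $k$-Approval that satisfies the Minimality Assumption has a Nash equilibrium in pure strategies.
\end{theorem}

\begin{proof}
We may assume that there is at least one player.

\medskip\noindent\textbf{Case 1: some player is a promoter.}
Let $i$ be a promoter whose target $t$ is as strong as possible. We show that $\{i\}$ is an equilibrium. Let another player $j$ join him.

Suppose first that $j$ is a promoter who lowers $t$. Then $j$ approves all the candidates he prefers to $t$, so neither player raises them. Neither player lowers $w$, so none of these candidates wins, and $j$ does not gain.

Otherwise we have $\sigma_{ij}(t)\ge\sigma_j(t_j)$. Indeed, if $j$ does not lower $t$, then $\sigma_{ij}(t)\ge\sigma(t)+1$, which is at least $\sigma(t_j)+1$ when $j$ is a promoter and exceeds $\sigma(w)>\sigma(t_j)$ when he is a demoter. If $j$ is a demoter who lowers $t$, then $\sigma_{ij}(t)=\sigma(t)>\sigma(t_j)$ by Lemma~\ref{lem:types}. As $i$ raises only $t$, every $c\ne t$ satisfies
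\[
\sigma_{ij}(c)\le\sigma_j(c)\le\sigma_j(t_j)\le\sigma_{ij}(t),
\]
so $t$ still wins.

\medskip\noindent\textbf{Case 2: all players are demoters.}
Let $w,p,q$ be the three strongest candidates, in this order. By Lemma~\ref{lem:types}, a demoter approves his target and all stronger candidates. Since $k\le3$, the players form two groups, one of which may be empty:
\begin{itemize}
\item each $i\in P$ has target $p$, lowers $w$, and raises a single candidate $r_i$;
\item each $j\in Q$ has target $q$, approves exactly $w,p,q$, and lowers $w$ and $p$.
\end{itemize}
Form $S\subseteq P$ by choosing, for each candidate in $\{r_i: i\in P\}$, exactly one member of $P$ who raises her.

\smallskip
\emph{If $q$ wins at $S\cup\{j\}$ for some $j\in Q$, then $\{j\}$ is an equilibrium.}
Since $\sigma(q)+1>\sigma(w)>\sigma(p)$, no member of $P$ raises $q$. So $q$ has strength $\sigma(q)$ at every action profile. If $i\in P$ joins $j$, only $r_i$ gains a point. She is raised by exactly one member of $S$, so
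\[
\sigma_{ij}(r_i)=\sigma_{S\cup\{j\}}(r_i)<\sigma(q),
\]
and $q$ still wins. Another member of $Q$ could gain only by electing $w$ or $p$, but he lowers both.

\smallskip
\emph{If there is no such $j$, then $S$ is an equilibrium.}
Here $S\neq\emptyset$, since otherwise all players would be in $Q$ and any of them could serve as $j$. Given $c\ne p$, let $i$ be the member of $S$ who raises $c$, or any member of $S$ if none does. Then
\[
\sigma_S(c)\le\sigma_i(c)<\sigma_i(p)=\sigma_S(p),
\]
so $p$ wins at $S$. Every player approves $p$, so to gain he must elect another candidate $c$ whom he approves. A member of $P$ prefers $p$ to $w$, so for him $c\ne w$. His change of action, in either direction, then affects neither $c$ nor $p$, and $c$ does not win. For $j\in Q$, the candidate $c$ is $q$ or $w$. At $S\cup\{j\}$ the former loses by assumption, and the latter loses because her strength is at most $\sigma(w)-1<\sigma(q)$, while $q$ is not lowered.
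\end{proof}

Under Plurality there are no demoters, as a demoter approves both his target and $w$, and every GS-manipulation is minimal. So the theorem includes the known fact that every GS-game for Plurality has a Nash equilibrium.

\subsection{2-Approval under sound manipulations}

This subsection is not needed for Theorem~\ref{thm:main}. A promoter's GS-manipulation is \emph{sound} if he prefers every other candidate it raises to his target. The \emph{Soundness Assumption} asks that a promoter with a manipulation in his action set also have a sound one there. Theorem~9 of \citet{GHRS} asserts that this guarantees an equilibrium for 2-Approval. In their Section~6.3 they also conjecture that an equilibrium exists if each player has at most one manipulation. One game refutes both statements.

\begin{theorem}\label{thm:counter}
There is a GS-game for 2-Approval with no Nash equilibrium in pure strategies, in which each player has exactly one manipulation and this manipulation is sound.
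\end{theorem}

\begin{proof}
Take the tie-breaking order $a>b>c>d>w>x>y>e>f$ and the following six voters.
\begin{center}
\begin{tabular}{clcc}
\toprule
Voter & Ranking & Manipulation gives points to & Target\\
\midrule
1 & $b\,c\mid x\,a\,y\,d\,w\,e\,f$ & $x,a$ & $a$\\
2 & $a\,d\mid y\,b\,x\,c\,w\,e\,f$ & $y,b$ & $b$\\
3 & $e\,f\mid y\,x\,c\,a\,b\,d\,w$ & $x,c$ & $c$\\
4 & $e\,f\mid y\,d\,a\,b\,c\,x\,w$ & $y,d$ & $d$\\
5 & $w\,x\mid\cdots$ & &\\
6 & $w\,y\mid\cdots$ & &\\
\bottomrule
\end{tabular}
\end{center}
At the sincere profile $w,e,f$ have two points each and all other candidates have one. So $w$ wins, and voters 5 and 6 are not manipulators. Voters 1--4 cannot lower $w$. Acting alone, they can therefore elect neither a candidate they approve nor $x$ or $y$, who would lose the tie to $w$. Each listed vote elects the voter's best remaining candidate, so it is a GS-manipulation, and the rankings show that it is sound.

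If both 1 and 3 manipulate, $x$ wins with three points. Failing that, if both 2 and 4 manipulate, $y$ wins with three points. In all other cases the winner is the first of $a,b,c,d,w$ who has two points. Table~\ref{tab:dev} gives a profitable deviation at each of the sixteen action profiles.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{cccc@{\qquad}cccc}
\toprule
$T$ & Winner & Deviator & New winner & $T$ & Winner & Deviator & New winner\\
\midrule
$\emptyset$ & $w$ & 1 & $a$ & 23 & $b$ & 4 & $y$\\
1 & $a$ & 3 & $x$ & 24 & $y$ & 2 & $d$\\
2 & $b$ & 4 & $y$ & 34 & $c$ & 2 & $y$\\
3 & $c$ & 2 & $b$ & 123 & $x$ & 1 & $b$\\
4 & $d$ & 1 & $a$ & 124 & $y$ & 2 & $a$\\
12 & $w$ & 1 & $b$ & 134 & $x$ & 1 & $c$\\
13 & $x$ & 1 & $c$ & 234 & $y$ & 1 & $x$\\
14 & $a$ & 3 & $x$ & 1234 & $x$ & 3 & $y$\\
\bottomrule
\end{tabular}
\caption{Profitable deviations. The set $T$ lists the players who manipulate.}\label{tab:dev}
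\end{table}

Existence is restored if the manipulation guaranteed to each promoter is minimal. The other actions need no restriction.

\begin{proposition}\label{prop:two}
A GS-game for 2-Approval has a Nash equilibrium in pure strategies if every promoter with a manipulation in his action set also has a minimal one there.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:types}, a demoter approves just his target and $w$, and lowers only $w$. So his target is the second strongest candidate, and he ranks her first. If all players are demoters, any one manipulation gives all of them their favourite.

Otherwise choose $i$ and $t$ as in Case~1 of Theorem~\ref{thm:main}, and let $i$ alone manipulate, using his minimal manipulation. His other actions elect $t$ or $w$. The argument of Case~1 applies to every manipulation of every other player $j$, because it used the minimality of $j$'s vote only to ensure that a demoter lowers nobody weaker than his target.
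\end{proof}

\section{Discussion of the Results}\label{sec:discussion}

{\bf Comparison with the original proof.} In Case~2, \citet{GHRS} group the members of $Q$ into sets $V_2^{x,y}$ according to the pair of candidates they raise. They then define sets $V_1^x$ of members of $P$ who can counter such a vote by raising $x$ and thereby electing her, and they distinguish cases according to which of these sets are empty. Our proof needs neither family of sets. The set $S$ is defined without reference to $Q$, and we never have to determine who wins when $q$ does not.

{\bf A gap in the original proof.} That proof declares $\{j\}$ an equilibrium whenever $j\in V_2^{x,y}$ and both $V_1^x$ and $V_1^y$ are empty. However, a member of $P$ may defeat $q$ by raising a third candidate. In Example~\ref{ex:intro}, voter 2 belongs to $V_2^{a,b}$ and $V_1^a=V_1^b=\emptyset$, yet voter 1 gains by joining him. The test at $S\cup\{j\}$ covers this situation with no additional case.

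{\bf Scope.} Case~1 is valid for every $k$. The bound $k\le3$ enters only in the description of $P$ and $Q$, and it cannot be raised to $4$ \citep[Theorem~12]{GHRS}. All our results concern games played by GS-manipulators. We do not treat the games with countermanipulators that are also considered in that paper.

\section{Conclusions}\label{sec:conclusions}

For $k\le3$ and minimal manipulations, an equilibrium can be written down directly: it consists either of a single manipulator or of the set $S$ of supporters of the runner-up. Soundness, by contrast, does not guarantee an equilibrium even for $k=2$. In our counterexample voter 3 raises $x$ alongside his target although he likes $y$ better. It would be interesting to know whether 2-Approval games with sound manipulations have equilibria when a promoter who raises a second candidate always chooses his best non-approved one.

\end{document}
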